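# Unavoidable Limit Points of Penalty Methods for Programs with Variational Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalashnikov and Kalashnikova proposed to treat a program with a variational inequality constraint through one variational inequality with the mapping $[0;g]+\varepsilon f'$. For $g$ pseudo-monotone in the lower-level variable, we show that this method finds the optimum of every smooth strongly convex objective if and only if the lower-level solution set does not depend on the upper-level variable. We then ask what other reformulations can achieve. We admit all sequences of variational inequalities on compact convex sets that have bounded outputs and involve the objective, continuously, only through its gradient at the current point. Let the constraint be a smooth, strongly monotone complementarity problem. Suppose that such a scheme has only weakly stationary limit points, and only stationary ones when the objective ignores the lower-level variable. Then *every* nondegenerate C-stationary point is a limit of exact solutions of its subproblems. Conversely, an explicit replacement of the zero block in $[0;g]$ gives only C-stationary limit points.

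**Keywords:** Two-level variational inequality, penalty method, complementarity constraints, C-stationarity, fixed point index

## 1. Introduction

Let $\Omega\subset R^m$ and $\Lambda\subset R^n$ be non-empty, closed, convex sets, and write $x=(u,v)$. Given a continuous mapping $g$, put
$$S(u)=\{v\in\Lambda:\ (v'-v)^{\mathrm T}g(u,v)\ge0\quad\forall v'\in\Lambda\}.$$
For a continuously differentiable objective $f$, consider the program
$$\min f(x)\quad\text{s.t.}\quad x\in Z=\{(u,v):\ u\in\Omega,\ v\in S(u)\}.\tag{1}$$
The set $Z$ consists of the solutions of the variational inequality on $X=\Omega\times\Lambda$ with the mapping $G=[0;g]$. V.V. Kalashnikov and N.I. Kalashnikova [1] therefore take $F=f'$, look for $x_\varepsilon\in X$ such that
$$(x-x_\varepsilon)^{\mathrm T}[G(x_\varepsilon)+\varepsilon F(x_\varepsilon)]\ge0\qquad\forall x\in X,\tag{2}$$
and let $\varepsilon\to0$. Their convergence theorem requires a monotone $G$, and they point out that $[0;g]$ seldom has this property. This suggests two questions. For which $g$ is the method correct? And how good can the limit points be if $[0;g]$ is replaced by the best possible mapping?

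For complementarity constraints, limit points have been studied one method at a time. Under constraint qualifications, smoothing [3], relaxation [4] and penalization [5] lead to C-stationary points in the sense of H. Scheel and S. Scholtes [2]. The relaxation of C. Kanzow and A. Schwartz [6] leads to the stronger M-stationarity, but loses it when the subproblems are solved inexactly [7]. Local minimizers of a gap penalty may even approach a local maximizer [8]. In the converse direction, S. Lämmel and V. Shikhman [9] trace the stationary points of the relaxation [4] near a nondegenerate C-stationary point. We know of no such result for all reformulations at once, including those which, like (2), are not optimization problems.

Section 2 answers the first question. Section 3 introduces general one-level schemes and proves an existence theorem for their subproblems. Section 4 contains the main result: for smooth, strongly monotone complementarity constraints, a scheme meeting two weak requirements cannot avoid any nondegenerate C-stationary point. Section 5 gives a mapping $[h;g]$ whose limit points are all C-stationary, and Section 6 presents an example.

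## 2. Correctness Criterion

In this section, suppose that $Z\ne\emptyset$ and that $g(u,\cdot)$ is pseudo-monotone for each $u\in\Omega$, i.e.
$$(v-v')^{\mathrm T}g(u,v')\ge0\quad\text{implies}\quad(v-v')^{\mathrm T}g(u,v)\ge0\qquad\forall v,v'\in\Lambda.$$
The sets $S(u)$ are then closed and convex.

**PROPOSITION 1** *For $G=[0;g]$, the following statements are equivalent.*

*(a) For every $x^0\in R^{m+n}$ and $f(x)=\frac12\|x-x^0\|^2$, some limit point of solutions of (2), as $\varepsilon\to0$, solves (1).*

*(b) The set $S(u)$ is the same for all $u\in\Omega$.*

*(c) For every continuous, strongly monotone $F$, problem (2) is solvable for all $\varepsilon>0$, and its solutions converge to the unique $z^*\in Z$ such that $(z-z^*)^{\mathrm T}F(z^*)\ge0$ for all $z\in Z$.*

**Proof:** Assume (a). Fix $b\in R^n$ and take $x^0=(u,b)$ with $u\in\Omega$. The first block of (2) gives $u_\varepsilon=u$. Hence some point of $Z$ nearest to $(u,b)$ has first component $u$. Thus $S(u)\neq\emptyset$, and $\delta(u)=\operatorname{dist}(b,S(u))^2$ is the squared distance from $(u,b)$ to $Z$. It follows that
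$$\delta(u)\le\|u-u'\|^2+\delta(u')\qquad\forall u,u'\in\Omega.$$
By symmetry, $|\delta(u)-\delta(u')|\le\|u-u'\|^2$, so $\delta$ is constant on the convex set $\Omega$. Since $b$ is arbitrary, (b) holds.

Assume (b). Then $Z$ is closed and convex, so $z^*$ exists and is unique. If $x=(u,v)\in X$ and $z=(u',v')\in Z$, then $v'\in S(u)$, and pseudo-monotonicity yields
$$(x-z)^{\mathrm T}G(x)=(v-v')^{\mathrm T}g(u,v)\ge0.\tag{3}$$
Consequently, $(x-z^*)^{\mathrm T}[G(x)+\varepsilon F(x)]>0$ outside a ball independent of $\varepsilon$. Problem (2) therefore has solutions, all lying in this ball [10, Proposition 2.2.3]. From (2) and (3), we get $(z-x_\varepsilon)^{\mathrm T}F(x_\varepsilon)\ge0$ for all $z\in Z$. Every limit point belongs to $Z$ by continuity, and so it equals $z^*$. This proves (c).

Finally, (c) with $F(x)=x-x^0$ gives (a). ■

**Remark.** The passage from (3) to convergence follows [1]. The failure in all other cases has a familiar cause: in (2), the variable $u$ responds to a fixed $v$, which describes a Nash equilibrium, whereas (1) is a Stackelberg problem (cf. [11]). The constraint $g=uv$, $\Omega=\Lambda=R_+$, used as an example in [1], violates (b). For $x^0=(1,2)$, the method converges to $(1,0)$, while the optimum is $(0,2)$.

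## 3. One-Level Schemes

From now on, $\Omega$ is compact with non-empty interior, and $S$ is single-valued and Lipschitz on $\Omega$ with constant $L$. The normal cone to $\Omega$ at $u$ is denoted by $N_\Omega(u)$. A point $x=(u,v)$ lies *over* a set $K\subset R^m$ if $u\in K$.

A *scheme* is a sequence of triples $(Y_k,\pi_k,\Phi_k)$. Here $Y_k$ is a non-empty, compact, convex subset of a Euclidean space $E_k$. The mappings $\pi_k:Y_k\to R^{m+n}$ and $\Phi_k:Y_k\times R^{m+n}\to E_k$ are continuous, and all sets $\pi_k(Y_k)$ lie in one bounded set. These data may depend on $g$, $\Omega$, $\Lambda$ in any way, but not on $f$.

For a continuous mapping $F$, the $k$-th subproblem is to find $y\in Y_k$ such that
$$(y'-y)^{\mathrm T}\Phi_k\big(y,F(\pi_k(y))\big)\ge0\qquad\forall y'\in Y_k.\tag{4}$$
We then call $\pi_k(y)$ a $k$-th *output* for $F$. A *limit point for $f$* is a limit of $k_j$-th outputs for $F=f'$, where $k_j\to\infty$.

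Problem (2), with any continuous $G$ and a compact $X$, is the case $Y_k=X$, $\pi_k=\mathrm{id}$, $\Phi_k(y,p)=G(y)+\varepsilon_kp$. Stationarity conditions for differentiable penalty functions on $X$ also form a scheme. So do uniformly bounded smoothings $S_k$ of $S$, with $Y_k=\Omega$, $\pi_k(u)=(u,S_k(u))$ and $\Phi_k(u,p)=\pi_k'(u)^{\mathrm T}p$. The vector $y$ may also contain multipliers, subject to bounds that grow arbitrarily fast with $k$.

A pair $(z,p)$ is *attainable* if $z$ is a limit point for some $f\in C^1(R^{m+n})$ with $f'(z)=p$. A scheme is *consistent* if it has two properties:

- all limit points, for all $f\in C^1$, belong to $Z$;
- if $f$ depends on $u$ only, every limit point satisfies $-f'(u)\in N_\Omega(u)$.

The second property asks for a stationary point in the case where the lower level plays no role.

Let $\Gamma_k$ be the set of pairs $(x,p)$ such that $x$ is a $k$-th output for the constant mapping $p$. Thus $x$ is a $k$-th output for $F$ exactly when $(x,F(x))\in\Gamma_k$.

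**LEMMA 1** *Let $(x_j,p_j)\in\Gamma_{k_j}$, $k_j\to\infty$, and $(x_j,p_j)\to(z,p)$. If the points $x_j=(u_j,v_j)$ are pairwise distinct, then $(z,p)$ is attainable. If the $u_j$ are pairwise distinct and $p_j=[\xi_j;0]$, the objective can be chosen to depend on $u$ only.*

**Proof:** We may assume $x_j\ne z$. Choose pairwise disjoint closed balls with centers $x_j$ and radii $\rho_j\le1$. Let $\chi$ be a smooth function supported in the unit ball and equal to 1 near the origin. Put
$$f(x)=p^{\mathrm T}x+\sum_j\chi\Big(\frac{x-x_j}{\rho_j}\Big)(p_j-p)^{\mathrm T}(x-x_j).$$
The terms have disjoint supports, and their $C^1$ norms are $O(\|p_j-p\|)$. Hence the series converges in $C^1$, and $f'(x_j)=p_j$. Each $x_j$ is therefore a $k_j$-th output for $f'$, and $f'(z)=p$ by continuity. For the second statement, make the same construction in $R^m$. ■

The next result transfers the Brouwer degree from $\Omega$ to the subproblems of any consistent scheme.

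**PROPOSITION 2** *Let the scheme be consistent, $f\in C^1$, and $B\subset R^m$ an open ball. Let $T:R^m\to\Omega$ be continuous, with no fixed point on $\partial B$ and with $\deg(\mathrm{id}-T,B,0)\ne0$. Suppose that no pair*
$$\big(z,\ (1-\tau)f'(z)+\tau[u-T(u);0]\big),\qquad z=(u,v),\quad u\in\partial B,\quad 0\le\tau\le1,\tag{5}$$
*is attainable. Then, for all large $k$, some $k$-th output for $f'$ lies over $B$.*

**Proof:** The solutions of (4) are the fixed points of
$$y\mapsto P_k\big(y-\Phi_k(y,F(\pi_k(y)))\big),$$
where $P_k$ is the projection onto $Y_k$. Denote by $i_k(F,B)$ the fixed point index [12] of this mapping on the relatively open set of those $y$ for which $\pi_k(y)$ lies over $B$. It is defined when no $k$-th output lies over $\partial B$. The index is additive and homotopy invariant, vanishes in the absence of fixed points, and equals 1 on the whole of $Y_k$. If $F(x)=[V(u);0]$, we write $i_k(V,B)$.

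For a compact set $K\subset R^m$, consider two conditions on $F$:

(I) no pair $(z,F(z))$ with $z$ over $K$ is attainable;

(II) $F(x)=[V(u);0]$, and $-V(u)\notin N_\Omega(u)$ for all $u\in K\cap\Omega$.

*Step 1. Under either condition, no $k$-th output lies over $K$ for large $k$.*

Otherwise, there are $k_j$-th outputs $x_j\to z$ over $K$, with $k_j\to\infty$. Under (I), pass to a subsequence in which the $x_j$ are pairwise distinct or all equal. Then $(z,F(z))$ is attainable, by Lemma 1 in the first case and by a linear objective in the second. Under (II), do the same with the $u_j$. This makes $z$ a limit point for an objective depending on $u$ only, with gradient $F(z)$ at $z$, contrary to consistency.

*Step 2. If all members of a homotopy $F_\tau$ satisfy (I) on $\partial B$, or all satisfy (II) there, then $i_k(F_0,B)=i_k(F_1,B)$ for large $k$.*

For large $k$, the outputs for $F_0$ and $F_1$ form a compact set with no point over $\partial B$. Hence both indices are unchanged if $B$ is replaced by a slightly smaller concentric ball $B_k$. Choose the radii of the $B_k$ to increase strictly to that of $B$.

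Suppose that, for infinitely many $k$, some $F_{\tau_k}$ has a $k$-th output over $\partial B_k$. The first components of these outputs are pairwise distinct. Along a subsequence, the outputs converge to a point over $\partial B$ and $\tau_k\to\tau$. Lemma 1 then contradicts (I) or, by consistency, (II) for $F_\tau$. So homotopy invariance applies on $B_k$ for large $k$.

*Step 3. Let $V$ be smooth, $u^0\in\operatorname{int}\Omega$, $V(u^0)=0$ and $\det V'(u^0)\ne0$. If $B^0$ is a small ball centered at $u^0$, then $i_k(V,B^0)=\operatorname{sign}\det V'(u^0)$ for large $k$.*

Within $\operatorname{int}\Omega$, condition (II) says that $V$ has no zero on $K$. By Step 1, the choice of the small ball is immaterial. The non-singular matrices with a given sign of the determinant form a path-connected set. By linearization and Step 2, it therefore suffices to examine one mapping of each sign.

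For $V(u)=u-u^0$, Step 1 shows that all outputs eventually lie over $B^0$. The index is then 1.

For the negative sign, write $t=u-u^0$, take a small $\rho>0$, and put
$$V_\tau(u)=\big(t_1(t_1-\rho)+\tau\rho^2,\ t_2,\dots,t_m\big),\qquad0\le\tau\le1.$$
All zeros satisfy $\|t\|\le\rho$, and $V_1$ has none. By Steps 1 and 2, the index of $V_0$ on the ball $\|t\|<2\rho$ is eventually 0. The zeros of $V_0$ are $t=0$, with negative determinant, and $t=(\rho,0,\dots,0)$, with positive determinant. The latter contributes 1, so the former contributes $-1$.

*Step 4. Conclusion.*

If $T$ has values in $\Omega$, then $T(u)-u\in N_\Omega(u)$ implies $T(u)=u$. Thus, for $V=\mathrm{id}-T$, condition (II) says that $T$ has no fixed point in $K$.

Approximate $T$ uniformly on $\bar B$ by a smooth mapping $\tilde T$ with values in $\operatorname{int}\Omega$, such that 0 is a regular value of $\mathrm{id}-\tilde T$. To do so, contract $T$ slightly towards an interior point, mollify, and add a small constant given by Sard's theorem. The segment from $T$ to $\tilde T$ has no fixed points on $\partial B$. Steps 1–3 and additivity give, for large $k$,
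$$i_k(\mathrm{id}-T,B)=i_k(\mathrm{id}-\tilde T,B)=\deg(\mathrm{id}-T,B,0)\ne0.$$
By Step 2, applied to the homotopy (5), this number equals $i_k(f',B)$. ■

A first consequence needs no assumption on the structure of $\Lambda$. Call $(z,p)$ *B-stationary* if $z\in Z$ and $p^{\mathrm T}(z'-z)\ge-o(\|z'-z\|)$ as $z'\to z$ in $Z$.

**PROPOSITION 3** *If some scheme has only B-stationary attainable pairs, then the Lipschitz mapping $S$ is continuously differentiable on $\operatorname{int}\Omega$.*

**Proof:** Since $S$ is Lipschitz, every attainable pair $(z,[\xi;\eta])$ satisfies
$$\xi^{\mathrm T}(u'-u)+\eta^{\mathrm T}(S(u')-S(u))\ge-o(\|u'-u\|),\qquad u'\in\Omega.\tag{6}$$
The case $\eta=0$ shows that the scheme is consistent. For $u\in\operatorname{int}\Omega$, inequality (6) also gives the bound $\|\xi\|\le L\|\eta\|$.

Fix $\eta$. Let $B$ be a ball with center $u^0$, radius $\rho$, and closure in $\operatorname{int}\Omega$. Take $T\equiv u^0$ and
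$$f(x)=\eta^{\mathrm T}v+\tfrac M2\|u-u^0\|^2,\qquad M\rho>L\|\eta\|.$$
All pairs (5) violate the bound, so Proposition 2 provides outputs over $B$. Their limit points obey the bound. Hence, for large $k$, the set $\Gamma_k$ contains a pair $(x,[\xi;\eta])$ with $u\in B$ and $\|\xi\|\le L\|\eta\|+1$.

Let $A\subset\operatorname{int}\Omega\times R^m$ consist of the limits of sequences $(u_j,\xi_j)$ such that $(x_j,[\xi_j;\eta])\in\Gamma_{k_j}$, $k_j\to\infty$, and the $u_j$ are pairwise distinct. By a diagonal argument, $A$ is relatively closed. By Lemma 1, its elements satisfy (6).

Given $u\in\operatorname{int}\Omega$, apply the preceding construction to disjoint balls shrinking to $u$. This gives $\xi$ with $(u,\xi)\in A$. In the same way, (6) holds at $u$ for some pair $(\xi',-\eta)$. Adding the two inequalities yields $\xi'=-\xi$, so $\eta^{\mathrm T}S$ is differentiable at $u$ with gradient $-\xi$. This gradient is bounded, and its graph is relatively closed because $A$ is. It is therefore continuous. ■

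## 4. Unavoidable Limit Points

For the rest of the paper, let $\Lambda=R^n_+$. Let $g$ be twice continuously differentiable on $R^{m+n}$ and strongly monotone in $v\in R^n_+$, uniformly in $u\in\Omega$. Then $S$ is single-valued and Lipschitz, and the partial Jacobian $g_v$ is positive definite, though not necessarily symmetric.

A pair $(z,[\xi;\eta])$ with $z=(u,v)\in Z$ is *weakly stationary* if there are $\lambda,\mu\in R^n$ such that
$$g_u(z)^{\mathrm T}\lambda-\xi\in N_\Omega(u),\qquad\eta=g_v(z)^{\mathrm T}\lambda+\mu,\qquad\lambda_ig_i(z)=\mu_iv_i=0\quad\forall i.\tag{7}$$
It is *C-stationary* if the multipliers can be chosen with $\lambda_i\mu_i\ge0$ for all $i$. It is *M-stationary* if they can be chosen so that, for each $i$, either $\lambda_i\mu_i=0$ or both factors are positive. The same terms apply to a point $z$ when $[\xi;\eta]=f'(z)$.

A scheme with only C-stationary attainable pairs is automatically consistent. Indeed, $\eta=0$ gives $\lambda^{\mathrm T}g_v^{\mathrm T}\lambda=-\lambda^{\mathrm T}\mu\le0$, and so $\lambda=0$.

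Fix $\bar z=(\bar u,\bar v)\in Z$ and put $\beta=\{i:g_i(\bar z)=\bar v_i=0\}$. Suppose that near $\bar u$ the set $\Omega$ is given by inequalities $e_j(u)\ge0$, $j=1,\dots,l$, where $e_j\in C^2$ and $e_j(\bar u)=0$. For an interior point, $l=0$. The *active functions* are the $e_j$ together with those $g_i$ and $v_i$ that vanish at $\bar z$. We call $\bar z$ *regular* if their gradients at $\bar z$ are linearly independent.

Following [13, 14], a regular point $\bar z$ is a *nondegenerate C-stationary point* of $f\in C^2$ if:

- $f'(\bar z)$ is a combination of the gradients of the active functions $g_i$, $v_i$, $e_j$, with respective coefficients $\lambda_i$, $\mu_i$, $\nu_j$;
- $\lambda_i\mu_i>0$ for $i\in\beta$, and $\nu_j>0$ for all $j$;
- the restriction of $f$ to the manifold where all active functions vanish has a non-singular Hessian at $\bar z$.

Such a point may be a local minimizer, a saddle point or a local maximizer on $Z$.

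**PROPOSITION 4** *Let a scheme be consistent and have only weakly stationary attainable pairs. Let $\bar z$ be any nondegenerate C-stationary point of any $f\in C^2$. Then there are $k$-th outputs $x_k$ for $f'$ such that $x_k\to\bar z$.*

**Proof:** It suffices to verify the assumptions of Proposition 2 for every small ball $B$ centered at $\bar u$. We can then choose outputs with $u_k\to\bar u$. They are bounded and their limit points lie on the graph of $S$, so $x_k\to\bar z$.

Complete the active functions by affine functions $s$, vanishing at $\bar z$, to a $C^2$ coordinate system near $\bar z$. For $i\in\beta$, denote the coordinates $g_i$ and $v_i$ by $a_i$ and $b_i$. Near $\bar z$, the set $Z$ is given by
$$a_i\ge0,\qquad b_i\ge0,\qquad a_ib_i=0\quad(i\in\beta),\qquad e\ge0,$$
and by the vanishing of the remaining active functions.

Put $Q=R^{|\beta|}\times R^l_+\times R^{m-|\beta|-l}$. For $q=(t,e,s)\in Q$ near 0, let $\zeta(q)\in Z$ be the point with $a=t^+$, $b=t^-$ and the given $e$, $s$. Here $t^+$ and $t^-$ are the positive and negative parts of $t$. Let $\psi(q)$ be the $u$-component of $\zeta(q)$. Since $Z$ is the graph of $S$, the mapping $\psi$ is a homeomorphism between neighborhoods of 0 in $Q$ and of $\bar u$ in $\Omega$.

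Let $\sigma$ be the diagonal matrix with entries $\sigma_i=\operatorname{sign}\lambda_i=\operatorname{sign}\mu_i$, $i\in\beta$. Taking partial derivatives of $f$ in the new coordinates, define
$$w(q)=\big(\sigma t,\ e,\ f_s(\zeta(q))\big),\qquad W(q)=\frac{d}{d\theta}\,\zeta(q+\theta w(q))\Big|_{\theta=0}.$$
For small $|\theta|$, the components of $t$ and $e$ keep their signs along $q+\theta w(q)$. Hence the coordinates of $\zeta(q+\theta w(q))$ are affine in $\theta$, with coefficients continuous in $q$. So $W=[W_u;W_v]$ exists and is continuous, and the difference quotients converge uniformly for $q$ near 0. We need two properties of $W$.

First,
$$p^{\mathrm T}W(q)=0\quad\text{whenever }(\zeta(q),p)\text{ is weakly stationary.}\tag{8}$$
Indeed, each $g_i$ or $v_i$ that vanishes at $\zeta(q)$ vanishes along the curve $\theta\mapsto\zeta(q+\theta w(q))$. Moreover, the curve lies over $\Omega$ for both signs of $\theta$, so $W_u(q)$ is orthogonal to $N_\Omega(\psi(q))$. Now (8) follows from (7).

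Second, for small $q\ne0$,
$$f'(\zeta(q))^{\mathrm T}W(q)=\sum_{i\in\beta}\sigma_i\big(t_i^+f_{a_i}+t_i^-f_{b_i}\big)+\sum_je_jf_{e_j}+\|f_s\|^2>0.\tag{9}$$
At $\bar z$ we have $f_{a_i}=\lambda_i$, $f_{b_i}=\mu_i$ and $f_{e_j}=\nu_j$, so the two sums have a positive total unless $t=0$ and $e=0$. In that case $s\ne0$, and $f_s\neq0$ because $f_{ss}(\bar z)$ is non-singular.

By (9), $w(q)\neq0$ and $W(q)\ne0$ for small $q\ne0$. The Lipschitz property of $S$ gives $\|W_v\|\le L\|W_u\|$, so $W_u(q)\ne0$ as well.

Fix a small ball $B$ centered at $\bar u$. For a small $\delta>0$, define $T:\Omega\cap\bar B\to\Omega$ by
$$T(\psi(q))=\psi(q-\delta w(q)).$$
Extend it to a continuous mapping $R^m\to\Omega$ by Tietze's theorem and projection onto $\Omega$. For $u=\psi(q)\in\bar B$, we have $u-T(u)=\delta W_u(q)+o(\delta)$ uniformly. We may therefore fix $\delta<1$ so that
$$(u-T(u))^{\mathrm T}W_u(q)>0\qquad\forall u=\psi(q)\in\Omega\cap\partial B.\tag{10}$$
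In particular, $T$ has no fixed point on $\partial B$. By (9) and (10), the second member of each pair (5) with $z\in Z$ has a positive inner product with $W$. By (8), the pair is not weakly stationary. Thus no pair (5) is attainable.

It remains to compute $\deg(\mathrm{id}-T,B,0)$. This is the fixed point index of $T$ on $\Omega\cap B$ relative to $\Omega$. The index is invariant under conjugation by homeomorphisms [12], so it equals the index in $Q$ of $\mathrm{id}-\delta w$ at its only fixed point 0. Using the retraction $(t,e,s)\mapsto(t,e^+,s)$ onto $Q$, we identify it with the local degree at 0 of
$$(t,e,s)\mapsto\big(\delta\sigma t,\ \ e-(1-\delta)e^+,\ \ \delta f_s(\zeta(t,e^+,s))\big).$$
The first two blocks vanish only when $t=0$ and $e=0$. We may therefore deform the last block to $\delta f_s(\zeta(0,0,s))$ without creating zeros. The result is a product of local homeomorphisms, and its degree is $\pm1$. ■

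**COROLLARY 1** *If $Z$ contains a regular point with $\beta\ne\emptyset$, then no scheme has only M-stationary limit points for all $f\in C^1$.*

**Proof:** Such a scheme would have only C-stationary attainable pairs, so Proposition 4 would apply to it. Let $\bar z$ be the regular point. Let $p$ be the combination of the active gradients with $\lambda_i=\mu_i=-1$ for $i\in\beta$, with $\nu_j=1$, and with all other coefficients zero. For large $M$, the point $\bar z$ is a nondegenerate C-stationary point of
$$f(x)=p^{\mathrm T}x+M\|x-\bar z\|^2.$$
It is therefore a limit point. Its multipliers are unique by regularity, so it is not M-stationary. ■

**Remark.** The topological significance of C-stationary points is due to H.Th. Jongen, J.-J. Rückmann and V. Shikhman [13], who showed that they govern the changes in the lower level sets of $f$ on $Z$. D. Ralph and O. Stein [14] studied their index and continuation. Those results suggest Proposition 4 for subproblems that minimize a penalized objective. Problem (4), however, need not have an objective or level sets, and Proposition 2 takes their place.

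Proposition 4 concerns the full solution sets of the subproblems. It does not prevent a solver from discarding some solutions, for example by a second-order test, and it does not cover methods that adapt their parameters to $f$. Nor does it contradict [6], where the multipliers of the subproblems range over an unbounded set. Corollary 1 shows that the M-stationarity guarantee of [6] cannot survive any truncation that turns those subproblems into a scheme, even if they are solved exactly.

## 5. An Optimal Penalty Mapping

We now show that C-stationarity is achieved by problem (2) once the zero block of $[0;g]$ is changed. By strong monotonicity, we can choose $\rho>0$ such that $v^{\mathrm T}g(u,v)>0$ whenever $u\in\Omega$, $v\ge0$ and $\|v\|\ge\rho$. Put
$$X=\Omega\times\{v\in R^n_+:\ \|v\|\le\rho\}.$$
For $x\in X$, let $r(x)=\min(v,g(x))$ componentwise, and define
$$d_i(x)=\frac{v_i}{v_i+|g_i(x)|+\|r(x)\|},\qquad D=\operatorname{diag}(d_1,\dots,d_n),$$
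with $d_i=0$ whenever $v_i=0$. Finally, set
$$h=g_u^{\mathrm T}\big(Dg_v^{\mathrm T}+I-D\big)^{-1}Dg.\tag{11}$$

**PROPOSITION 5** *The mapping $G=[h;g]$ is continuous on $X$, and the solution set of its variational inequality is $Z$. For every $f\in C^1$, problem (2) with $F=f'$ is solvable, and all limit points of its solutions as $\varepsilon\to0$ are C-stationary.*

**Proof:** Let $D$ be any diagonal matrix with entries in $[0,1]$. If $(Dg_v^{\mathrm T}+I-D)y=0$, then $y_i(g_v^{\mathrm T}y)_i\le0$ for each $i$, and positive definiteness gives $y=0$. The inverse in (11) therefore exists, and it is bounded by compactness.

Outside $Z$ we have $r\ne0$, so $h$ is continuous there. Further,
$$|d_ig_i|\le\min(v_i,|g_i|)\le|r_i|.$$
Hence $\|h\|=O(\|r\|)$, so $h$ vanishes on $Z$ and is continuous at its points. Solvability of (2) now follows from the compactness of $X$.

For $\varepsilon=0$ and for small $\varepsilon>0$, we have $v^{\mathrm T}(g+\varepsilon f_v)>0$ when $\|v\|=\rho$. Testing the second block of (2) with the zero vector shows that its solutions satisfy $\|v\|<\rho$. Consequently,
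$$v\ge0,\qquad g+\varepsilon f_v\ge0,\qquad v^{\mathrm T}(g+\varepsilon f_v)=0.\tag{12}$$
For $\varepsilon=0$ this means $x\in Z$. Since $h=0$ on $Z$, the solution set for $G$ is exactly $Z$.

Let $\varepsilon>0$ be small. Since $d_i=0$ when $v_i=0$, relations (12) give $Dg=-\varepsilon Df_v$. Define
$$\lambda=(Dg_v^{\mathrm T}+I-D)^{-1}Df_v,\qquad\mu=f_v-g_v^{\mathrm T}\lambda.$$
Then $h=-\varepsilon g_u^{\mathrm T}\lambda$. The first block of (2) and the definition of $\lambda$ yield
$$g_u^{\mathrm T}\lambda-f_u\in N_\Omega(u),\qquad(1-d_i)\lambda_i=d_i\mu_i\quad\forall i.\tag{13}$$

Take solutions converging to $z$ as $\varepsilon\to0$. By (12), $z\in Z$. Along a subsequence $D$ converges, hence so do $\lambda$ and $\mu$, and (13) holds in the limit. If $v_i>0$ at $z$, then $d_i\to1$ and $\mu_i=0$. If $g_i(z)>0$, then $d_i\to0$ and $\lambda_i=0$. In all cases, (13) implies $\lambda_i\mu_i\ge0$. Thus $z$ is C-stationary. ■

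**Remark.** Formula (11) is the usual adjoint formula for the derivative of $S$, with continuous weights in place of the active set. Proposition 5 needs no regularity assumption on the limit point.

Now let $f\in C^2$ have only nondegenerate C-stationary points. By Propositions 4 and 5, the limit points of (2) with $G=[h;g]$ are exactly these points. Each of them is also a limit point of every consistent scheme with only weakly stationary attainable pairs. In this sense, $[h;g]$ has the smallest possible set of limit points.

## 6. An Example

Let $m=n=1$, $\Omega=[-3,3]$ and $g(u,v)=v-u$, so that $S(u)=\max(u,0)$. Take
$$f(u,v)=\tfrac12(u+1)^2+\tfrac12(v-3)^2.$$
There are three C-stationary points, all nondegenerate. They are the global minimizer $(1,1)$, the local minimizer $(-1,0)$, and the origin. The origin has multipliers $\lambda=-1$, $\mu=-2$ and is a strict local maximizer on $Z$.

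With $G=[0;g]$, problem (2) gives $x_\varepsilon=(-1,0)$ for $\varepsilon\le1/3$. This mapping misses the origin, but it does not meet the assumptions of Proposition 4. For the objective $\frac12(u-1)^2+\frac12(v-3)^2$, its limit point $(1,1)$ is not even weakly stationary.

Formula (11) gives $h=-d\,(v-u)$. With $G=[h;g]$ and the original $f$, the point $(-1,0)$ still solves (2) for $\varepsilon\le1/3$. The solutions in the interior of $X$ are determined by
$$v-u=\varepsilon(3-v),\qquad u+1=d(u,v)\,(3-v).$$
They include a family tending to $(1,1)$ and a family with $v_\varepsilon=3\varepsilon+o(\varepsilon)$ tending to the origin. By Proposition 4, solutions tending to this local maximizer are present in every scheme that guarantees C-stationarity.

Finally, take the product of $n$ copies of this example. The objective is a strongly convex quadratic, and the lower level is the projection onto $R^n_+$. Nevertheless, for large $k$, the $k$-th subproblem of every scheme covered by Proposition 4 has at least $3^n$ solutions. They converge to $3^n$ distinct points, of which only $2^n$ are local minimizers.
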